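# Nearly Tight Lower Bounds for Softmax and Inner Product Search with Stable Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax of a matrix-vector product can be approximated by sampling coordinates, which saves in the dimension $d$, or by hashing rows, which saves in the number of rows $n$. We ask whether other preprocessing can do much better, and answer the question for *stable* indexes. A cell of such an index may depend nonlinearly on the whole matrix, but the cells carry independent noise and each has Fisher information at most $K$. Queries are adaptive and computationally unbounded.

Consider logits $Ax/d$, rows and queries of norm $O(\sqrt d)$, polynomial space, and inverse temperature $\omega(\log^2(nd))\le\beta\le\sqrt d$. Estimating the partition function or approximately sampling the softmax then takes $\lceil n\beta^2/K\rceil$ reads in the worst case, up to polylogarithmic factors. This is the cost of coordinate sampling.

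For $K=n^{o(1)}$ and $d=\omega(\log n)$, the optimal space and read exponents for finding a row of constant correlation planted among Gaussian rows are exactly those of locality-sensitive filtering. If also $d=n^{o(1)}$, maximum inner product search with $2^{o(d)}$ cells needs $n^{1-o(1)}$ reads. No complexity conjecture is used.

## 1 Introduction

Classifiers, language models and attention layers all convert scores into probabilities with the softmax map. For logits $\mu\in\mathbb R^n$ and inverse temperature $\beta>0$,

$$\sigma_\beta(\mu)_i=\frac{e^{\beta\mu_i}}{Z_\beta},\qquad Z_\beta=\sum_j e^{\beta\mu_j}.\tag{1}$$

The logits usually come from multiplying an $n\times d$ matrix by a query vector, and the main expense is reading the matrix.

Baharav et al. [1] treat each row as a bandit arm and each coordinate product as a pull. For pulls of unit scale and constant accuracy, their algorithm estimates the partition function $Z_\beta$ from about $n\beta^2$ entries. It finds the largest logit from about $\sum_i\Delta_i^{-2}$ entries, where the $\Delta_i$ are the gaps. They need no preprocessing, and they propose combining their method with hashing to save in $n$ as well.

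The matrix is typically fixed long before a query arrives. One could therefore store sketches, quantized codes, hash tables, neighbor lists or learned features, and consult them adaptively. How much can all of this gain? For unrestricted data structures, the question is beyond known lower bound techniques. We answer it when the stored cells tolerate a little independent noise (Assumption 1).

- **Small gaps.** With polynomial space and polylogarithmic information per cell, the sampling costs are optimal up to polylogarithmic factors. This holds for every profile of gaps between about $\sqrt{\log n/d}$ and $1/\log(nd)$, on a suitable input distribution (Theorem 1). It also holds for $Z_\beta$ when $\beta$ lies between about $\log^2(nd)$ and $\sqrt d$ (Corollary 1).
- **Constant gaps.** With $n^{o(1)}$ information per cell and $d=\omega(\log n)$, hashing attains the best possible exponents on the planted Gaussian instance (Theorem 2).

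**Key Observations:** Every stored cell can be viewed as an arm. An algorithm finds a row that correlates with the query only if it reads cells that would have looked different without that row. We show that, with overwhelming probability, a stable cell is sensitive to few rows, however it mixes them. The probability is high enough to cover all cells at once, so adaptivity cannot locate an exceptional one. The algorithm can still choose cells to suit the query. Hypercontractivity limits the value of this choice, and hashing attains the limit.

**Outline:** Section 2 reviews earlier work and Section 3 defines stable indexes. Section 4 states and interprets the lower bounds. Section 5 gives matching constructions, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Related Work

The algorithm of [1] belongs to bandit-based Monte Carlo optimization [2] and builds on arm elimination [3]. Bandit lower bounds use a change of measure [4], as ours does, but each observation there concerns a single arm. Recent work on attention studies black-box use of a search index [5], streaming space [6], and query-dependent reads of quantized keys [7].

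Locality-sensitive filters trade space for query time in near neighbor search [8, 9, 10]. Andoni, Laarhoven, Razenshteyn and Waingarten [10] obtained the curve that appears in Theorem 2. They proved it optimal in the *list-of-points* model, where data-independent rules assign rows to lists and choose the lists that a query scans. They also proved cell-probe bounds for one and two probes. Lower bounds for hashing go back to [11] and were extended to data-dependent hashing in [12]. The curve, and the use of hypercontractivity to derive it, come from this literature. We prove that it holds for any number of adaptive reads of stable cells that may depend on all rows.

For unrestricted static data structures, known near neighbor lower bounds are at most about $d$ probes, and logarithmic in $n$ for approximate search [13, 14]. Strong static bounds face barriers even for linear structures [15]. Panigrahy, Talwar and Wieder [14] obtain polynomial bounds for *dynamic* structures with low contention. Their use of expansion is the closest precedent for the last step of our argument. Other polynomial bounds rest on complexity conjectures [16, 17].

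Requiring robustness is an established route to lower bounds, as with bounded coefficients [18], statistical queries [19] and stable optimization algorithms [20]. Proposition 1(b) is a form of a bound of Barnes, Han and Özgür [21], and Lemma 2 is a variant of Jayram's Hellinger chain rule [22]. Our main tool, Lemma 1, uses the Maurey–Pisier rotation [23] and is in the spirit of discrete square function estimates [24]. We do not know of an earlier statement of it.

## 3 Problem Formulation

For $A\in\mathbb R^{n\times d}$ and $x\in\mathbb R^d$, let $\mu=Ax/d$. Thus $\mu_i$ is the mean of the pull $A_{iJ}x_J$ for a uniform coordinate $J$. An input is *admissible* if $x$ and every row $A_i$ have norm at most $2\sqrt d$. The *best arm* is the index of the largest logit, and the *gap* is its lead over the second largest.

**Notation:** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We take $n\ge2$ and $K\ge1$, and write $\ell=\log(100Snd)$, where $S$ is the number of cells. Total variation distance is $\mathrm{TV}$, and $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2\le2$. For a map $u$ into a Hilbert space, $\|\nabla u\|^2$ is the sum of the squared norms of all partial derivatives.

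**Definition 1.** An *index* consists of a random seed, independent of the input, and laws $Q_1(A),\dots,Q_S(A)$ that may depend on the seed. Given the seed and $A$, the contents of the $S$ cells are drawn once, independently, from these laws. The query algorithm knows $x$ and the seed, reads cells adaptively, and returns an answer. Only reads are charged.

The seed includes the algorithm's coins. The algorithm is defined on all inputs, but needs to be correct only on those specified.

**Assumption 1 ($K$-stability).** For each seed and cell, the laws $Q_j(A)$ have densities $f_j(\cdot\mid A)$ with respect to a common measure whose $L^2$ space is separable. The map $u_j(A)=\sqrt{f_j(\cdot\mid A)}$ into $L^2$ is Lipschitz, and

$$4\|\nabla u_j(A)\|^2\le K\quad\text{for almost every }A.$$

The left side is the trace of the cell's Fisher information about $A$. For example, one matrix entry plus standard Gaussian noise is $1$-stable. Both forward and backward numerical error lead to stability.

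**Proposition 1.**

*(a) Suppose each cell of a data structure holds a real $L$-Lipschitz function of $A$, in Frobenius norm. If its guarantee survives errors of at most $\xi$ in each cell, then a $(\pi L/\xi)^2$-stable index has the same guarantee.*

*(b) Let $F$ be any measurable function with at most $W$ values, and let $G$ be a fresh standard Gaussian matrix. A cell holding $F(A+\eta G)$ is $(2\eta^{-2}\log W)$-stable.*

*(c) A cell consisting of $B$ independent $K$-stable parts is $BK$-stable.*

Part (b) requires no regularity or efficiency of $F$. Any word of polylogarithmic length is $\mathrm{polylog}(n)$-stable once it is computed from its own copy of $A$ with noise $1/\mathrm{polylog}(n)$.

## 4 Lower Bounds for Stable Indexes

The *transcript* consists of the seed, the query, and the cells read with their contents. Let $\mathcal P_0$ be its law when $A$ and $x$ have independent standard Gaussian entries. Let $\mathcal P_i$ be its law when row $i$ is *planted*, meaning that it is replaced by

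$$\alpha x+\sqrt{1-\alpha^2}\,A_i$$

before the index is built. The matrix on its own is still standard Gaussian. We say that an index *detects correlation $\alpha$* if

$$\frac1n\sum_{i=1}^n\mathrm{TV}(\mathcal P_i,\mathcal P_0)\ge\frac1{10}.$$

Finding a uniformly chosen planted row with probability $2/3$ implies detection, because $2/3-1/n\ge1/6$.

**Proposition 2.** *Suppose a $K$-stable index with $S$ cells, on $n\ge1$ rows, detects correlation $\alpha$ and makes $T$ reads in expectation under $\mathcal P_0$. Let $k\ge\log(100Sn)$, $\tau\in[\alpha,1]$, $q>1$ and $p=1+(\alpha/\tau)^2(q-1)$. Then*

$$T^{1-1/q}S^{1/q}\ge10^{-3}\left(\frac{n}{4000\,\tau^2Kk^4}\right)^{1/p}.\tag{2}$$

*If also $k\ge\log(100Sn/\alpha^2)$ and $\alpha\le1/k$, then*

$$T\ge\frac{c\,n}{K\alpha^2k^6}.\tag{3}$$

The first consequence is that the gap-dependent cost in [1] persists under stable preprocessing.

**Theorem 1.** *Let $d$ be even, and let $\Delta_2,\dots,\Delta_n\in[C\sqrt{\log n/d},\,1/2]$ have minimum $\Delta_{\min}$. There is an input distribution with two properties.*

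1. *With probability at least $0.99$, the input is admissible and $\Delta_i/2\le\mu_1-\mu_i\le3\Delta_i/2$ for all $i\ge2$.*
2. *Suppose a $K$-stable index with $S$ cells finds the best arm with probability at least $2/3$ on every admissible input with gap at least $\Delta_{\min}/2$. Then its expected number of reads on this distribution is at least*

$$\frac{c}{K\ell^7}\sum_{i\ge2:\ \Delta_i\le1/(8\ell)}\frac1{\Delta_i^2}.$$

At constant gaps, preprocessing does give a polynomial gain. The next theorem determines it.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $s\ge1$, let $n\to\infty$ with $d/\log n\to\infty$, and put*

$$\rho^*=\left(\sqrt{1-\alpha^2}-\alpha\sqrt{s-1}\right)_+^2.$$

*If an $n^{o(1)}$-stable index with at most $n^{s+o(1)}$ cells finds a uniformly planted row with probability at least $2/3$ within $T$ reads, then $T\ge n^{\rho^*-o(1)}$.*

*Conversely, for each $\varepsilon>0$, an $O(\log^3n)$-stable index with at most $n^{s+\varepsilon}$ cells finds the planted row with probability $1-o(1)$ within $n^{\rho^*+\varepsilon}$ reads.*

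We sketch the argument here and give it in full in Appendix B. Define a cell's *sensitivity* as the sum, over rows, of the expected squared Hellinger change caused by resampling that row. The Poincaré inequality bounds its mean by $O(K)$. This is insufficient, since the algorithm might seek out the most sensitive of the $S$ cells. Lemma 1 gives a bound of $O(Kk^4)$ except with probability $e^{-k}$.

A change of measure and hypercontractivity then yield (2) with $\tau=1$. For small $\alpha$, we resample only a component of each row of scale $\tau$. This multiplies the sensitivity bound by $\tau^2$ and produces the factor $\alpha^{-2}$ in (3).

### 4.1 Interpreting the Results

**Corollary 1.** *Let $C\ell^2\le\beta\le\sqrt d$. Suppose a $K$-stable index with $S$ cells performs one of these tasks on every admissible input:*

- *estimating $Z_\beta$ within a factor $2$, with probability at least $2/3$;*
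- *returning a row index whose law is within total variation $1/3$ of $\sigma_\beta(\mu)$.*

*Then it makes at least $cn\beta^2/(K\ell^8)$ reads in expectation on standard Gaussian input.*

Sampling attains this up to logarithmic factors (Section 5). In this range of $\beta$, adding any stable index of polynomial size to the method of [1] improves its worst-case cost by at most $K$ times a polylogarithmic factor. The factor $K$ is already available by putting $K$ entries in each cell.

**Corollary 2.** *Let $d/\log n\to\infty$ and $K=n^{o(1)}$. Consider $K$-stable indexes that succeed with probability at least $2/3$ on each specified input.*

*(a) Fix $\kappa>1$ and $\rho_u,\rho_q\ge0$. Suppose $n^{1+\rho_u+o(1)}$ cells and $n^{\rho_q+o(1)}$ reads suffice to find a Euclidean $\kappa$-approximate nearest row, on admissible inputs whose nearest row is at distance at least $\sqrt d/\kappa$. Then*

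$$\kappa^2\sqrt{\rho_q}+(\kappa^2-1)\sqrt{\rho_u}\ge\sqrt{2\kappa^2-1}.$$

*(b) If $d=n^{o(1)}$ and $S=2^{o(d)}$, finding the best arm on admissible inputs with gap at least $\sqrt{\log n/d}$ requires $n^{1-o(1)}$ reads in the worst case.*

Part (a) is the trade-off of [10]. Part (b) establishes the curse of dimensionality for stable indexes. Theorem 1 also shows that, for $d\ge C\ell^3$, this search requires $cnd/(K\ell^8)$ reads. With polynomial space and polylogarithmic $K$, that is the cost of reading the entire matrix, up to logarithmic factors.

### 4.2 Extensions

**Tiles:** By Proposition 1(c), a tile of $B$ independent $K$-stable words is one $BK$-stable cell. The bounds therefore also count memory transfers, for any tiling fixed by the seed.

**Learned Codebooks:** Let the seed choose $\lfloor n/2\rfloor$ training rows, and reveal them exactly to every cell and to the query algorithm. Require stability only in the other rows. The lower bound in Theorem 2 still holds. Given that the planted row is not a training row, the success probability is at least $1/3$. We may therefore move the training rows into the seed and apply Proposition 2 to the rest. This covers arbitrary centroids, projections and hash functions fitted to the training rows.

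**Exact Neighbor Lists:** The proof of (2) uses stability only to bound sensitivity, so it also covers some noise-free cells. Let the seed name at most $b=n^{o(1)}$ anchor rows for a cell. Let a score function depend on the seed and these anchors, and have an atomless law on a Gaussian row. The cell stores the anchors and the $b$ highest-scoring other rows in full, with their indices. An adjacency list in the exact $b$-nearest-neighbor graph is an example.

Resampling a row changes this cell only if the row is stored there or its replacement beats the $b$-th highest score. The latter event has probability above $C(b+k)/n$ only if fewer than $b$ non-anchor rows fall in the top $C(b+k)/n$ quantile. By a Chernoff bound, that has probability at most $e^{-k}$. Otherwise the sensitivity is $O(b+k)$. The lower bound in Theorem 2 thus holds for any mixture of these cells and stable cells.

## 5 Matching Constructions

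The constructions are standard, and we verify in Appendix C that they can be made stable. The converse in Theorem 2 uses the filters of [8, 10]. The remaining bounds are as follows.

**Proposition 3.** *The following hold on admissible inputs.*

*(a) For $\beta\ge1$, a $K$-stable index performs both tasks of Corollary 1 with $O(1+n\beta^2\log n/K)$ cells and reads.*

*(b) For $d^{-1/2}\le\Delta\le1$, there is a $1$-stable index with $O(n\Delta^{-2}\log(nd))$ cells that has the following guarantee when the gap is at least $\Delta$. With probability at least $0.99$, it finds the best arm $i^*$ within $O\big(\log(nd)\sum_{i\ne i^*}(\mu_{i^*}-\mu_i)^{-2}\big)$ reads.*

*(c) For $d\ge2$ and gap at least $\sqrt{\log n/d}$, an $O(\log n)$-stable index with $2^{O(d)}$ cells finds the best arm in one read, with probability at least $0.99$.*

Part (c) shows that the space threshold in Corollary 2(b) is tight. It also shows that noise alone does not make the search hard: the lower bounds need the limit on space.

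## 6 Discussion, Limitations, and Future Work

Among stable indexes of polynomial size, sampling is nearly optimal at small gaps, and hashing is optimal at constant gaps on the planted instance. A polynomial improvement in these regimes must exploit structure in the data, share work between queries, or give up stability.

**Limitations:** These are not lower bounds for unrestricted data structures. Assumption 1 excludes exact parities. It also excludes, as they stand, layouts in which many cells depend on the same exact global decisions, such as incrementally built search graphs. In Proposition 1(a), each extra bit of precision multiplies $K$ by four. The logarithmic factors are not optimized, so the bounds give no numerical prediction for present models. Our constructions are charged only for reads.

It remains open whether the bounds survive when all cells share a long summary computed from every row. Another question is how much exact arithmetic can gain, given that algebraic methods have recently overturned several fine-grained conjectures [25].

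## A Gaussian preliminaries

Norms $\|v\|_r$ refer to standard Gaussian measure, and $v$ may take values in a separable Hilbert space. For a standard Gaussian $G$, the Ornstein–Uhlenbeck semigroup is

$$U_tv(V)=\mathbb E\,v(\widetilde V),\qquad\widetilde V=e^{-t}V+\sqrt{1-e^{-2t}}\,G.$$

We use five standard facts. The first two extend to Hilbert-valued maps coordinate by coordinate.

**(F1) Poincaré inequality [26].** We have $\|v-\mathbb Ev\|_2^2\le\mathbb E\|\nabla v\|^2$. The operators $U_t$ are self-adjoint contractions on $L^2$, and $\|U_tv-\mathbb Ev\|_2\le e^{-t}\|v-\mathbb Ev\|_2$.

**(F2) Gradient formula [26].** For bounded $v$,
$$\nabla U_tv(V)=(e^{2t}-1)^{-1/2}\,\mathbb E[G\otimes v(\widetilde V)].$$
Bessel's inequality then gives $\|\nabla U_tv\|^2\le\|v\|_\infty^2/(2t)$.

**(F3) Conditional means.** For an event $E$ of positive probability, $a=\mathbb E[G\mid E]$ satisfies $\|a\|^2\le2\log(1/\mathbb P(E))$. Indeed, Jensen's inequality gives $e^{\|a\|^2}\le\mathbb E[e^{\langle a,G\rangle}\mid E]\le e^{\|a\|^2/2}/\mathbb P(E)$.

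**(F4) Hypercontractivity [27].** For $\lambda\in[0,1]$, let $N_\lambda h(x)=\mathbb E\,h(\lambda x+\sqrt{1-\lambda^2}\,G)$. If $q>1$ and $p=1+\lambda^2(q-1)$, then $\|N_\lambda h\|_q\le\|h\|_p$.

**(F5) Bernstein's inequality [28].** Take $m$ independent variables, each a product of two possibly dependent variables of sub-Gaussian norm $O(1)$. For $t\le1$, their average deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2}$.

By mollification, a map is Lipschitz with $\|\nabla u\|\le L$ almost everywhere exactly when it is a uniform limit of smooth maps satisfying this bound everywhere. In particular, the bound is preserved when some coordinates are fixed.

## B Proofs

*Proof of Proposition 1.* For (a), add to each cell independent noise with density $\xi^{-1}\cos^2(\pi t/(2\xi))$ on $[-\xi,\xi]$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/(4\xi^2)$. The chain rule gives the claim.

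For (b), let $f_m(A)=\mathbb P(F(A+\eta G)=m)$, omitting values for which this vanishes identically. Then $\nabla\log f_m=\eta^{-1}\mathbb E[G\mid F=m]$. By (F3),

$$4\|\nabla u\|^2=\sum_mf_m\|\nabla\log f_m\|^2\le\frac2{\eta^2}\sum_mf_m\log\frac1{f_m}\le\frac{2\log W}{\eta^2}.$$

Part (c) is additivity of Fisher information. $\square$

### B.1 Stable cells are sensitive to few rows

Write $V^{i\leftarrow y}$ for the matrix $V\in\mathbb R^{n\times d}$ with row $i$ replaced by $y$. For a Hilbert-valued map $u$, define

$$m_u(V)=\sum_{i=1}^n\mathbb E_y\|u(V)-u(V^{i\leftarrow y})\|^2,\qquad y\sim\mathcal N(0,I_d).$$

**Lemma 1.** *Let $u$ be Lipschitz with $\|\nabla u\|\le L$ almost everywhere, and let $k\ge\max(1,\log n)$. For standard Gaussian $V$,*

$$\mathbb P\big(m_u(V)>15000\,L^2k^4\big)\le e^{-k}.$$

*Proof.* Fix any event $E$, determined by $V$, with $\mathbb P(E)\ge e^{-k}$. Define the seminorm

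$$[v]=\mathbb E[m_v(V)\mid E]^{1/2}.$$

It suffices to prove $[u]\le122Lk^2$. If the lemma failed, taking $E$ to be its exceptional event would contradict this bound, since $122^2<15000$.

We have $\mathbb E\,m_v\le4n\|v\|_2^2$ and $n\le e^k$. This gives two crude bounds:

$$[v]\le2\sqrt n\,\|v\|_\infty,\qquad[v]\le2e^k\|v\|_2.\tag{4}$$

*Step 1: smoothing a bounded map.* We claim that

$$[U_tv]\le4\sqrt{k/t}\,\|v\|_\infty.\tag{5}$$

Assume $\|v\|_\infty\le1$. Put $w=U_tv$, $\phi=U_t\mathbf 1_E/\mathbb P(E)$ and $\psi=\sqrt\phi$. Note that $\mathbb E\phi=1$.

Apply independent Ornstein–Uhlenbeck noise to $V$ and $y$, obtaining $\widetilde V$ and $\widetilde y$. Averaging over this noise,

$$U_tw(V)-U_tw(V^{i\leftarrow y})=\mathbb E\big[w(\widetilde V)-w(\widetilde V^{i\leftarrow\widetilde y})\big].$$

When $y$ is also averaged out, $\widetilde y$ is standard Gaussian and independent of $\widetilde V$. Jensen's inequality thus gives $m_{U_tw}\le U_tm_w$ pointwise. By self-adjointness,

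$$[U_{2t}v]^2\le\mathbb E[\phi\,m_w].$$

Let primes denote evaluation at $V^{i\leftarrow y}$. Then

$$\psi(w-w')=(\psi w-\psi'w')-(\psi-\psi')w'.$$

Since $\|w'\|\le1$, it follows that $\phi\,m_w\le2m_{\psi w}+2m_\psi$. Applying (F1) in each row separately gives $\mathbb E\,m_f\le2\mathbb E\|\nabla f\|^2$ for $f=\psi w$ and $f=\psi$. Hence

$$\mathbb E[\phi\,m_w]\le4\mathbb E\|\nabla(\psi w)\|^2+4\mathbb E\|\nabla\psi\|^2\le8\,\mathbb E[\phi\|\nabla w\|^2]+12\,\mathbb E\|\nabla\psi\|^2.$$

The first term is at most $4/t$ by (F2). For the second, (F2) and (F3) give $\|\nabla\log\phi\|^2\le t^{-1}\log(1/U_t\mathbf 1_E)$. Therefore

$$\mathbb E\|\nabla\psi\|^2=\frac14\mathbb E[\phi\|\nabla\log\phi\|^2]\le\frac1{4t}\left(\log\frac1{\mathbb P(E)}-\mathbb E[\phi\log\phi]\right)\le\frac k{4t},$$

because $\mathbb E[\phi\log\phi]\ge0$. We obtain $[U_{2t}v]^2\le7k/t$, which implies (5).

*Step 2: the error of smoothing.* Put $v_t=u-U_tu$. Choose $\theta\in(0,\pi/2)$ with $\cos\theta=e^{-t}$. Since $\cos\theta\le e^{-\theta^2/2}$, we have $\theta\le\sqrt{2t}$.

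Along the path $V_s=V\cos s+G\sin s$, the velocity $\dot V_s$ is standard Gaussian and independent of $V_s$. For smooth $u$,

$$u(V_\theta)-u(V)=\int_0^\theta\nabla u(V_s)\dot V_s\,ds.$$

Let $D$ be a linear map with singular values $\lambda_a$. Then $\|DG\|^2$ has the law of $\sum_a\lambda_a^2g_a^2$, with $g_a$ independent standard normals. Minkowski's inequality bounds its $L^k$ norm by $2k\sum_a\lambda_a^2$. Taking $D=\nabla u(V_s)$, integrating over $s$, and applying Jensen's inequality in $G$ gives

$$\|v_t\|_{2k}\le\theta L\sqrt{2k}\le2L\sqrt{kt}.$$

This extends to nonsmooth $u$ by uniform approximation.

Let $b=2eL\sqrt{kt}$. Split $v_t=v_t^{\le}+v_t^{>}$ according to whether $\|v_t\|\le b$. Then

$$\|v_t^{>}\|_2^2\le b^{2-2k}\|v_t\|_{2k}^{2k}\le b^2e^{-2k}.$$

By (4) and contraction in $L^2$, both $[v_t^{>}]$ and $[U_tv_t^{>}]$ are at most $2b$. Applying (5) and (4), respectively, to the bounded part yields

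$$[U_tv_t]\le12eLk\quad(0<t\le k),\qquad[v_{1/n}]\le8eL\sqrt k.\tag{6}$$

*Step 3: summing over scales.* Let $t_r=2^r/n$, and let $N$ be the least nonnegative integer with $t_N\ge k$. Then $N\le1+\log_2(nk)\le3k$. Since $U_tv_t=U_tu-U_{2t}u$,

$$u=v_{1/n}+\sum_{r=0}^{N-1}U_{t_r}v_{t_r}+U_{t_N}u.$$

The seminorm vanishes on constants, so (4) and (F1) give $[U_{t_N}u]\le2e^ke^{-t_N}L\le2L$. With (6),

$$[u]\le8eL\sqrt k+36eLk^2+2L\le122Lk^2.\qquad\square$$

### B.2 Adaptive reads

**Lemma 2.** *A deterministic algorithm adaptively reads a set $J$ of cells. Let $\mathcal P$ and $\mathcal P'$ be its transcript laws when the cells have laws $\bigotimes_jQ_j$ and $\bigotimes_jQ_j'$. Then*

$$\mathrm{TV}(\mathcal P,\mathcal P')\le2\Big(\mathbb E_{\mathcal P}\sum_{j\in J}H^2(Q_j,Q_j')\Big)^{1/2}.$$

*Proof.* We may assume that no cell is read twice. Work under $\mathcal P$. When cell $j$ is read, let $r$ be the square root of the ratio of the densities of $Q_j'$ and $Q_j$ at its content. Put $h=H^2(Q_j,Q_j')$. Conditionally on the past,

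$$\mathbb E(1-r)=h/2,\qquad\mathbb E(1-r)^2\le h.$$

Let $R$ be the product of the earlier ratios. If $R\le1$, then

$$\mathbb E(1-Rr)^2\le(1-R)^2+R(1-R)h+R^2h\le(1-R)^2+h.$$

If $R>1$, then $(1-Rr)_+^2\le(1-r)^2$. In both cases the read increases $(1-R)_+^2$ by at most $h$ in expectation. The final product therefore satisfies $\mathbb E(1-R)_+^2\le\mathbb E\sum_{j\in J}H^2(Q_j,Q_j')$.

The likelihood ratio of the transcript is $R^2$. Hence $\mathrm{TV}(\mathcal P,\mathcal P')=\mathbb E(1-R^2)_+\le2\mathbb E(1-R)_+$, and Cauchy–Schwarz completes the proof. $\square$

*Proof of Proposition 2.* Write $A=\sqrt{1-\tau^2}\,B+\tau V$ with $B,V$ independent standard Gaussian matrices. Put $\lambda=\alpha/\tau$. Replacing $V_i$ by

$$y=\lambda x+\sqrt{1-\lambda^2}\,z,$$

with $z$ a fresh standard Gaussian vector, produces the input law that defines $\mathcal P_i$.

Fix the seed and $B$, and regard each $u_j$ as a function of $V$. Its squared gradient norm is at most $\tau^2K/4$. Define

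$$h_j(V,y)=\frac1n\sum_{i=1}^n\|u_j(V)-u_j(V^{i\leftarrow y})\|^2\in[0,2].$$

Let $M=4000\tau^2Kk^4$, and let $\mathcal G$ be the event that $m_{u_j}(V)\le M$ for every $j$. Lemma 1 and a union bound give $\mathbb P(\mathcal G)\ge0.99$. This event does not involve $x$ or $z$.

Apply Lemma 2 conditionally on the seed, $B,V,x,z$, and then average over these variables and over $i$. Under $\mathcal P_0$, the set $J$ of cells read does not depend on $i$ or $z$. Convexity of total variation and Jensen's inequality give

$$\frac1{10}\le\frac1n\sum_i\mathrm{TV}(\mathcal P_i,\mathcal P_0)\le0.01+2\Big(\mathbb E\sum_{j\in J}\nu_j\Big)^{1/2},\qquad\nu_j=\mathbf 1_{\mathcal G}\,N_\lambda[h_j(V,\cdot)](x).\tag{7}$$

On $\mathcal G$, the function $h_j(V,\cdot)$ has Gaussian mean at most $M/n$ and is bounded by $2$. Its $L^p$ norm is therefore at most $2(M/n)^{1/p}$. Since $x$ is independent of the seed, $B$ and $V$, (F4) gives $(\mathbb E\nu_j^q)^{1/q}\le2(M/n)^{1/p}$. Hölder's inequality, applied jointly over cells and outcomes, yields

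$$\mathbb E\sum_j\mathbf 1\{j\in J\}\,\nu_j\le T^{1-1/q}\Big(\sum_j\mathbb E\nu_j^q\Big)^{1/q}\le2\,T^{1-1/q}S^{1/q}(M/n)^{1/p}.$$

Substituting into (7) proves (2).

For (3), take $\tau=\alpha k$ and $q=k$. Then $p\le1+1/k$ and $S^{1/q}\le e$. Also $n/M\le n/\alpha^2\le e^k$, so $(n/M)^{1/p}\ge n/(eM)$.

The seed and $x$ have the same law under all hypotheses. Detection therefore requires a read with probability at least $1/10$, so $T\ge1/10$ and $T^{1-1/q}\le10T$. Now (2) gives $T\ge cn/M$, which is (3). $\square$

### B.3 Main theorems

*Proof of Theorem 1.* Put $\Delta_1=0$. Let $g_1,\dots,g_n,y$ be independent standard Gaussian vectors in $\mathbb R^{d/2}$, and let $\mathbf 1$ be the all-ones vector there. Set

$$A_i=(-2\Delta_i\mathbf 1,\ g_i),\qquad x=(\mathbf 1,\ y).$$

Then $\mu_i=-\Delta_i+\langle g_i,y\rangle/d$. By (F5), with probability at least $0.99$ the input is admissible and every $\langle g_i,y\rangle/d$ is within $\Delta_{\min}/4$ of its mean. This proves the first property. The same concentration holds when one $g_i$ is planted with respect to $y$.

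If the sum in the theorem is empty, there is nothing more to prove. Otherwise, partition its indices into classes with $\Delta_i\in[\Delta,2\Delta)$, where $\Delta=2^r\Delta_{\min}$. There are at most $\ell$ classes. For one class $\mathcal B$, the quantity $|\mathcal B|/\Delta^2$ is therefore at least a $1/\ell$ fraction of the sum.

Plant $g_i$, for some $i\in\mathcal B$, with correlation $\alpha=8\Delta\le1/\ell$. On the concentration event, $\mu_i\ge7\Delta/4$ and all other logits are at most $\Delta/4$. The algorithm thus returns $i$ with probability at least $0.66$. Without planting, it returns $1$ with probability at least $0.66$. The two transcript laws are at total variation distance at least $0.32$.

Move the rows outside $\mathcal B$ into the seed, and fix the deterministic coordinates. The result is a $K$-stable index for the matrix $(g_i)_{i\in\mathcal B}$ that detects correlation $\alpha$. Since $\alpha^{-2}\le d$, we may apply (3) with $k=\ell$. It gives $T\ge c|\mathcal B|/(K\Delta^2\ell^6)$, as required. $\square$

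*Proof of the lower bound in Theorem 2.* Assume $\rho^*>0$, since the other case is trivial. Fix $v>0$, and apply (2) with $\tau=1$, $q=1+v$ and $k=\log(100Sn)$. Taking logarithms gives

$$v\log_nT+s\ge\frac{1+v}{1+\alpha^2v}-o(1),$$

or equivalently

$$\log_nT\ge\frac{1-\alpha^2}{1+\alpha^2v}-\frac{s-1}v-o(1).\tag{8}$$

If $s=1$, let $v\downarrow0$. Otherwise, put $a=\sqrt{1-\alpha^2}$ and $b=\alpha\sqrt{s-1}<a$, and choose $\alpha^2v=b/(a-b)$. The right side of (8) becomes $a(a-b)-b(a-b)-o(1)=\rho^*-o(1)$. $\square$

### B.4 Corollaries

*Proof of Corollary 1.* Take $\alpha=C\ell/\beta$, with the same large constant $C$ as in the statement. Then $\alpha\le1/\ell$ and $\alpha^2d\ge C^2\ell^2$. By (F5), with probability at least $0.99$ the input is admissible, unplanted logits are at most $\alpha/4$, and a planted logit is at least $3\alpha/4$. Moreover, $e^{\beta\alpha/2}\ge100n$.

On this event, $Z_\beta\le ne^{\beta\alpha/4}$ without planting and $Z_\beta\ge100ne^{\beta\alpha/4}$ with planting. Thresholding an estimate of $Z_\beta$ gives $\mathrm{TV}(\mathcal P_i,\mathcal P_0)\ge0.32$ for every $i$.

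On the same event, the planted row has softmax probability at least $0.99$. A sampler therefore returns $i$ under $\mathcal P_i$ with probability at least $0.99(0.99-1/3)>0.65$. Under $\mathcal P_0$, the average over $i$ of this probability is $1/n\le1/2$.

Either task thus detects correlation $\alpha$, and (3) with $k=\ell$ gives the bound. $\square$

*Proof of Corollary 2.* A worst-case bound on reads can be enforced on all inputs by stopping the algorithm at that bound.

For (a), take $\alpha$ slightly larger than $1-\kappa^{-2}$. With probability $1-o(1)$, the planted input is admissible, the planted row has squared distance $(2-2\alpha+o(1))d$ from $x$, and all other rows have squared distance $(2+o(1))d$. The input then satisfies the promise, and the planted row is the only valid answer. The index detects $\alpha$, which is all that the proof of (8) uses. Hence $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\sqrt{1-\alpha^2}$. Let $\alpha\downarrow1-\kappa^{-2}$.

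For (b), take $\alpha=C\sqrt{\log n/d}$. By (F5), the planted input satisfies the promise with probability at least $0.99$, so the index detects $\alpha$. We may pad the index so that $S\ge n$. Apply (2) with $\tau=1$, $k=\log(100Sn)=n^{o(1)}$ and $q=\sqrt{d\log S}/\log n$. Both $p-1$ and $(\log_nS)/q$ are $O(\sqrt{\log S/d})=o(1)$. Therefore $T\ge n^{1-o(1)}$. $\square$

## C Construction details

*Proof of Proposition 3(a) and (b).* Let the seed contain independent uniform unit vectors $\theta_1,\theta_2,\dots$. Store

$$Y_{ir}=\langle A_i,\theta_r\rangle+\xi_{ir},$$

where the $\xi_{ir}$ are independent standard normals. Each $Y_{ir}$ is $1$-stable. For fixed $i$, the pulls $Y_{ir}\langle x,\theta_r\rangle$ are independent, have mean $\mu_i$, and satisfy the hypothesis of (F5).

For (a), $C\beta^2\log n$ pulls per row estimate every logit within $1/(100\beta)$, with probability at least $0.99$. Substituting the estimates into (1) solves both tasks. Pack $\lfloor K\rfloor$ of the numbers $Y_{ir}$ into each cell.

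For (b), use elimination [3]. With probability at least $0.99$, for every row and every $t\ge0$ with $2^{-t}\ge\Delta/10$, the first $C4^t\log(nd)$ pulls estimate the logit within $2^{-t}$. In round $t$, discard arms whose estimate trails the leader by more than $2\cdot2^{-t}$. The best arm survives, and arm $i$ is discarded once $4\cdot2^{-t}<\mu_{i^*}-\mu_i$. Summing the pulls proves the bound. $\square$

*Proof of Proposition 3(c).* For a small constant $\eta$, take an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. Apply a uniformly random orthogonal transformation to it. For each resulting point $\theta$, store

$$\arg\max_i\langle A_i+\eta G_i,\theta\rangle,$$

using a fresh $G$. This is $O(\log n)$-stable by Proposition 1(b).

Read the cell whose $\theta$ is nearest to $x/\|x\|$. Write $\theta=\lambda x/\|x\|+e$ with $e\perp x$. Then $\lambda\ge1/2$ and $\|e\|\le\eta$, and the law of $e$ is invariant under orthogonal transformations of $x^\perp$. With probability at least $0.99$, every score in the maximum is thus within $C\eta\sqrt{\log n}$ of $\lambda d\mu_i/\|x\|$. The latter numbers have gap at least $\sqrt{\log n}/4$. For small enough $\eta$, the cell holds the best arm. $\square$

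*Proof of the upper bound in Theorem 2.* Put $a=\sqrt{1-\alpha^2}$. If $\rho^*>0$, then $s-\rho^*=(\alpha+a\sqrt{s-1})^2$. If $\rho^*=0$, then $\alpha^2s\ge1$. In both cases,

$$\alpha\sqrt{s-\rho^*}+a\sqrt{\rho^*}\ge1.\tag{9}$$

Let $\delta=\varepsilon/3$ and $\eta=1/\log n$. The seed contains $\lceil n^{s+2\delta}\rceil$ independent vectors $g_j\sim\mathcal N(0,I_d/d)$. Cell $j$ stores $\arg\max_i\langle A_i+\eta G_i,g_j\rangle$, using a fresh $G$. It is $(2\log^3n)$-stable. We also store the first $d'=\min(d,\lceil\log^2n\rceil)$ entries of each row, with standard Gaussian noise.

Define

$$t=\sqrt{2(s-\rho^*)\log n},\qquad t'=\sqrt{2(\rho^*+\delta)\log n}.$$

The query reads the cells with $\sqrt d\,\langle g_j,x\rangle/\|x\|\ge t$, and aborts if there are more than $n^{\rho^*+2\delta}\log n$ of them. By Markov's inequality, it aborts with probability $o(1)$.

Let $I$ be the planted index, and condition on $A_I$ and $x$. With probability $1-o(1)$, their norms are $(1+o(1))\sqrt d$ and their cosine is $\alpha+o(1)$. Take an orthonormal basis of their span, with first vector along $x$ and second vector positively correlated with $A_I$. The two coordinates of $\sqrt d\,g_j$ in this basis exceed $t$ and $t'$, respectively, with probability $n^{-s-\delta-o(1)}$. These events are independent across $j$, so one occurs with probability $1-o(1)$.

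Take the first such $j$. This cell is read, and (9) gives

$$\langle A_I,g_j\rangle\ge(1-o(1))(\alpha t+at')\ge(1+\zeta)\sqrt{2\log n}$$

for a constant $\zeta>0$. Since $d/\log n\to\infty$, all the vectors $g_j$ have norm $1+o(1)$ with high probability. The other rows and the cell noise are independent of our choice of $j$. With high probability, their scores are therefore at most $(1+o(1))\sqrt{2\log n}$, while noise changes the planted score by $o(1)$. So cell $j$ holds $I$.

Finally, estimate the logit of each returned row from its $d'$ stored entries, and output the row with the largest estimate. By (F5), with probability $1-o(1)$ the planted estimate exceeds $2\alpha/3$ and all others are below $\alpha/3$. For large $n$, this uses at most $n^{s+\varepsilon}$ cells and $n^{\rho^*+\varepsilon}$ reads. $\square$
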